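# Faster Exact Algorithms for Seat Allocation with Two Substitutable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An airline that sells flexible products must decide which requests to accept and on which flight to book them. For two flights with capacities at most $C$, $f$ fare classes and $\tau$ periods, Sayah and Irnich (2013) solve the dynamic model in $O(\tau fC^2)$ time and the static model in $O(fC^3)$ time. We lower both bounds by a factor of $C$, up to logarithms. As in their work, revenues do not depend on time, groups may be partially accepted, and time counts exact arithmetic operations. For the dynamic model we compute the optimal expected revenue and all optimal switching curves in $O(\tau fC\log^2(fC))$ time, without computing the full value table. For the static model we compute the full table in $O(fC^2\log C)$ time. The dynamic result extends to groups of at most $b$ requests at the cost of a factor $b$. We also solve the static model with $n$ products, any fixed number $m$ of flights and arbitrary terminal values in $O(nC^{m+1/2}\sqrt{\log C})$ time.

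## 1. Introduction and literature review

A seat that is unsold at departure earns nothing, while a seat sold early at a low fare may displace a more valuable passenger. Revenue management weighs these two risks by dynamic programming. *Flexible products* (Gallego and Phillips, 2004) add a second decision, because the airline chooses which of several flights the buyer will take. The state must then record the bookings on all these flights, and the dynamic program grows accordingly.

Two demand models are customary. In the *dynamic* model, at most one request arrives per period (Lee and Hersh, 1993). In the *static* model, the whole demand for a product arrives at once. Lautenbacher and Stidham (1999) combined them in an omnibus model for one flight leg. For two legs, Chen *et al.* (2010) showed that monotone switching curves describe an optimal dynamic policy.

Sayah and Irnich (2013) extended this structure to the omnibus model. Their Theorem 4 gives the running times $O(\tau fC^2)$ and $O(fC^3)$. The journal version (Sayah and Irnich, 2019) describes optimal group decisions by *booking paths*. It uses them to accelerate the static computation and reports no such advantage in the dynamic case. Following a booking path from every state still takes order $C^3$ steps per static period. We know of no earlier exact algorithm for either model with a smaller exponent of $C$.

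Methodologically, the closest work concerns recurrences on grids. Dean (2010) accelerates stochastic dynamic programs by fast convolution. Ahmad *et al.* (2021) merge many steps of a linear recurrence into one fast Fourier transform (FFT). Bentley *et al.* (2025) let the coefficients vary over time and between regions that move at bounded speed. Ahmad *et al.* (2024) price American options in one space dimension, using the fact that the exercise boundary moves by at most one cell per step. Gregory (2026) treats a single arbitrarily moving interval, again in one dimension.

From this literature we take the recursive halving of time and the composition of linear steps by polynomial multiplication. Our problem has two space dimensions and many unknown boundaries, which may cross each other. We show that all of them move at bounded speed and that four evaluations certify their absence from a square. A counting argument then shows that few squares need refinement. For group requests, we show that every booking path is a straight segment followed by part of one common path.

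The resulting bounds are listed below. Here $n$ is the number of products, and $n=3f$ in the setting of Sayah and Irnich. The first two reference bounds are their Theorem 4. The others come from evaluating their recursion directly.

| Model | Reference bound | This paper |
|---|---|---|
| Two legs, static | $O(fC^3)$ | $O(fC^2\log C)$, Theorem 1 |
| Two legs, dynamic | $O(\tau fC^2)$ | $O(\tau fC\log^2(fC))$, Theorem 2 |
| Two legs, groups of size $\le b$ | $O(\tau nbC^2)$ | $O(\tau nbC\log^2(nC))$, Theorem 2 |
| One leg, groups of size $\le b$ | $O(\tau nbC)$ | $O(\tau nb\log^3(nC))$, Corollary 1 |
| Fixed number $m$ of legs, static | $O(nC^{m+1})$ | $O(nC^{m+1/2}\sqrt{\log C})$, Theorem 3 |

The static algorithms return all value functions. The others return the optimal expected revenue and an optimal policy for every period and state, but skip most entries of the value table.

Section 2 states the model, and Section 3 collects properties of the value function. Section 4 studies switching curves and booking paths. Section 5 proves the complexity bounds, and Section 6 concludes.

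## 2. Problem formulation

We use the model of Sayah and Irnich (2013), with a single index for products. All intervals are intervals of integers, and $\|x\|=\sum_i x_i$.

There are $m$ legs with capacities $c_i$, and $C=\max_i c_i\ge2$. The state $x\in\mathbb Z_{\ge0}^m$ counts the bookings on each leg. Let $\mathcal X=\{x:0\le x\le c\}$.

Product $j\in\{1,\dots,n\}$ can be booked on any leg $i$ in a nonempty set $\mathcal I_j$, and then earns $r_j^i$. We treat rejection as action $0$ and put
$$A_j=\mathcal I_j\cup\{0\},\qquad r_j^0=0,\qquad e_0=0.$$
For $i\ge1$, $e_i$ is the $i$th unit vector.

In period $t\in\{1,\dots,\tau\}$, counted backwards from departure, a group of $d\ge1$ requests for product $j$ arrives with probability $p_{jdt}$. With the remaining probability $p_{0t}$, nothing arrives. Let $\mathcal U_j(d)$ consist of the vectors $u\in\mathbb Z^m_{\ge0}$ supported on $\mathcal I_j$ with $\|u\|\le d$. The value functions are
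$$V_t(x)=p_{0t}V_{t-1}(x)+\sum_j\sum_{d\ge1}p_{jdt}\max_{u\in\mathcal U_j(d)}\{r_j^\top u+V_{t-1}(x+u)\},\tag{1}$$
$$V_0(x)=-\bar r\sum_i(x_i-c_i)^+,\tag{2}$$
where the penalty $\bar r>0$ exceeds all revenues. The optimal expected revenue is $V_\tau(0)$.

In the dynamic model RMFP-d, every group has size one. In the static model RMFP-s, each product has a period of its own, so $\tau=n$.

Define the single-request operator
$$T_jW(x)=\max_{a\in A_j}\{r_j^a+W(x+e_a)\}.$$
A maximizer is called *optimal for $W$ at $x$*. The elements of $\mathcal U_j(d)$ are exactly the sums of $d$ vectors $e_a$ with $a\in A_j$. Hence, as in Lemma 4 of Sayah and Irnich (2013),
$$V_t=p_{0t}V_{t-1}+\sum_j\sum_{d\ge1}p_{jdt}\,T_j^dV_{t-1}.\tag{3}$$

Running times count exact arithmetic operations, comparisons and memory accesses, with the roots of unity for the FFT available. A *correlation* is a map $x\mapsto\sum_y\kappa_yW(x+y)$. In fixed dimension, a correlation or polynomial product on arrays of $M$ entries takes $O(M\log 2M)$ time.

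## 3. Structural properties

### 3.1. Differences of the value function

For actions $a,k\in\{0,\dots,m\}$, let
$$D_{ak}W(x)=W(x+e_a)-W(x+e_k).$$
Thus $D_{0i}W$ is the marginal value of a seat on leg $i$. The first lemma is a local form of the nonexpansiveness of Bellman operators (cf. Crandall and Tartar, 1980).

**Lemma 1.** *For every function $W$, the number $D_{ak}T_j^dW(x)$ lies between the minimum and the maximum of $D_{ak}W$ on $x+[0,d]^m$. If groups have size at most $b$, then $D_{ak}V_t(x)$ lies between the minimum and the maximum of $D_{ak}V_{t-1}$ on $x+[0,b]^m$.*

*Proof.* Both $T_j^dW(x+e_a)$ and $T_j^dW(x+e_k)$ are maxima over $u\in\mathcal U_j(d)$. For each $u$, the two objective values differ by $D_{ak}W(x+u)$. This gives the first claim. The second follows because (3) is a convex combination. □

**Lemma 2.** *Let $0\le t\le\tau$.*

(i) *We have $V_t(x)=V_t(\min\{x,c\})-\bar r\sum_i(x_i-c_i)^+$, with the minimum taken componentwise. Booking beyond capacity is never optimal, and groups larger than $mC$ may be treated as groups of size $mC$.*

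(ii) *If groups have size at most $b$, then $V_t(x+e_i)=V_t(x)$ whenever $x_i<c_i-\tau b$.*

*Proof.* Consider the property that, for each $i$, $D_{0i}W(x)=\bar r$ whenever $x_i\ge c_i$. It holds for $V_0$. When it holds, cancelling a booking beyond capacity gains $\bar r-r_j^i>0$, so $T_j^dW$ does not depend on $d\ge mC$. By Lemma 1 and (3), the property passes from $V_{t-1}$ to $V_t$. This proves (i).

For (ii), note that $D_{0i}V_0(x)=0$ for $x_i<c_i$, and apply Lemma 1 $t$ times. □

From now on we assume that the input lists group sizes only up to some $b\le mC$.

### 3.2. Multimodularity for two legs

Until Section 5.3, $m=2$ unless stated otherwise.

**Definition 1.** A function $W$ on $\mathbb Z^2_{\ge0}$ is *multimodular* if, for every $x$ and every permutation $(i,k,l)$ of $(0,1,2)$,
$$W(x+2e_i)+W(x+e_k+e_l)\le W(x+e_i+e_k)+W(x+e_i+e_l).\tag{4}$$

The case $i=0$ is submodularity, and the cases $i=1,2$ are subconcavity. Using (4) twice gives
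$$D_{ik}W(x+e_i)\le D_{ik}W(x+e_l)\le D_{ik}W(x+e_k).\tag{5}$$
In particular, $D_{01}W$ and $D_{02}W$ are nondecreasing in both coordinates. The difference $D_{12}W$ is nonincreasing in $x_1$ and nondecreasing in $x_2$.

The next two lemmas are known. The first is due to Chen *et al.* (2010) and Sayah and Irnich (2013). The second is the booking path property of Sayah and Irnich (2019).

**Lemma 3.** *If $W$ is multimodular, so is $T_jW$. Every $V_t$ is multimodular.*

**Lemma 4.** *Let $W$ be multimodular, and let $a\in A_j$ be optimal for $W$ at $x$. Then $T_j^{d+1}W(x)=r_j^a+T_j^dW(x+e_a)$ for all $d\ge0$.*

*Proofs.* See Appendix A. □

**Remark 1.** We use full multimodularity, which (2) provides. Componentwise concavity and submodularity alone do not propagate, contrary to Remark 1 of Sayah and Irnich (2013). The function $W(x)=-x_1x_2$ has both properties. For a product on leg 1 with revenue 1, however, $T_jW(0,x_2)=(1-x_2)^+$ is not concave.

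## 4. Optimal policies in two-flight models

### 4.1. The motion of switching curves

A *comparison* is a triple $(j,a,k)$ with $a,k\in A_j$ and $a<k$. There are at most $3n$ comparisons. The comparison *holds* at $(t,x)$ if action $a$ is at least as good as action $k$ for $V_t$ at $x$, that is, if
$$D_{ak}V_t(x)\ge r_j^k-r_j^a.$$
The *signature* $\sigma_t(x)$ is the set of comparisons that hold at $(t,x)$. It determines the smallest optimal action of every product.

We sort the thresholds $r_j^k-r_j^a$ once for each of the three pairs $(a,k)$. A signature is then stored as three ranks, which binary search finds from three values of $V_t$.

By (5), the truth value of a comparison is monotone in each coordinate. A monotone staircase therefore separates the states of $\mathcal X$ where it holds from those where it fails. This is its *switching curve*. It can be traced by testing $O(C)$ states along it.

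These curves describe an optimal policy completely. By Lemma 4, a group in period $t$ is served optimally by applying the curves of $V_{t-1}$ to its members one at a time. The four curves of Sayah and Irnich (2013) bound the regions where all comparisons $(j,0,k)$ of a product hold, so each can be read off in $O(C)$ time.

The curves cannot move quickly.

**Lemma 5.** *Suppose that groups have size at most $b$. If $\sigma_s\equiv\sigma$ on $z+[0,R]^2$, then $\sigma_{s+\nu}\equiv\sigma$ on $z+[0,R-\nu b]^2$ for $\nu\ge0$.*

*Proof.* By Lemma 1, a comparison that holds throughout $x+[0,b]^2$ at time $t-1$ holds at $(t,x)$. The same is true of a comparison that fails throughout this square. Induct on $\nu$. □

A *tile of width $w$* is a square $Q=z+[0,w)^2$ with $z\in w\mathbb Z_{\ge0}^2$. Put
$$Q^\circ=z+[0,2w-2]^2,\qquad Q^+=z+[0,2w)^2.$$
A comparison *crosses* $Q$ at time $s$ if its truth value at that time is not constant on $Q^\circ$. A tile crossed by no comparison is *calm*. By monotonicity, a tile is calm exactly when the four corners of $Q^\circ$ have the same signature. This test needs $V_s$ only on $Q^+$.

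**Lemma 6.** *Let $w$ divide $K$. At any time, a given comparison crosses at most $8K/w$ of the tiles of width $w$ in $[0,2K)^2$.*

*Proof.* Put $v=(1,1)$ for a comparison $(j,0,k)$, and $v=(-1,1)$ for a comparison $(j,1,2)$. The truth value is nondecreasing in direction $v$. On $Q^\circ$, it is smallest at a corner $y$ and largest at the opposite corner $y+(2w-2)v$.

Partition the tiles into fewer than $4K/w$ diagonals, on which consecutive tiles differ by $wv$. On one diagonal, all these corners lie on a single line, and the truth value changes at most once along it. The segments from $y$ to $y+(2w-2)v$ start $w$ steps apart, so at most two of them contain the change. □

### 4.2. Handling group requests

**Lemma 7.** *Let $W$ be multimodular, $Q$ a tile of width $w$, $j$ a product, and $p_1,\dots,p_w$ weights. Given $W$ on $Q^+$, the function $\sum_{d=1}^wp_dT_j^dW$ can be computed on $Q$ in $O(w^2\log 2w)$ time.*

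*Proof.* Translate so that $Q=[0,w)^2$.

*Reduction to sums along paths.* The gain
$$g(x)=T_jW(x)-W(x)=\max\Big\{0,\max_{i\in\mathcal I_j}\big(r_j^i-D_{0i}W(x)\big)\Big\}$$
is nonnegative and nonincreasing in both coordinates. Let $\pi(x)=x+e_i$, where $i$ is the smallest leg attaining the inner maximum. We claim that
$$T_j^dW(x)=W(x)+\sum_{\nu=0}^{d-1}g(\pi^\nu x).$$
If $g(x)>0$, this follows from Lemma 4 by induction on $d$. If $g(x)=0$, rejection is optimal, so Lemma 4 gives $T_j^dW(x)=W(x)$. All terms of the sum then vanish by monotonicity.

Put $q_\nu=\sum_{d>\nu}p_d$, which is zero for $\nu\ge w$. Then
$$\sum_dp_dT_j^dW(x)=q_0W(x)+\sum_{\nu\ge0}q_\nu\, g(\pi^\nu x).\tag{6}$$
For a product with one leg, the last sum is a correlation and we are done. So let $\mathcal I_j=\{1,2\}$.

*Shape of the paths.* Call a step $e_1$ a move right and a step $e_2$ a move up. Redefine $\pi$ to move up on the right edge of $Q^\circ$, to move right on its top edge, and to stop at the top right corner. This does not change $\pi^\nu x$ for $x\in Q$ and $\nu\le w-1$, so (6) is unaffected.

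The monotonicity of $D_{12}W$ gives two rules within $Q^\circ$, which the redefinition preserves:

- Every state above a state that moves right also moves right.
- Every state to the right of a state that moves up also moves up.

Let $\gamma_0,\dots,\gamma_L$ be the path from the origin, where $L=4w-4$ and $\|\gamma_s\|=s$. We call it the *spine*. Write a state with $\|x\|=s$ as $x=\gamma_s+\delta(e_2-e_1)$.

Suppose that $\delta>0$. Before reaching $\gamma_s$, the spine left column $x_1$ by a move right from a state below $x$. By the first rule, $x$ moves right. Its successor has offset $\delta$ or $\delta-1$ from $\gamma_{s+1}$. The path from $x$ therefore moves right until it meets the spine, at the leftmost spine point of its row. Symmetrically, if $\delta<0$, the path moves up to the lowest spine point of its column. In both cases it then follows the spine.

*Evaluation.* Let $\gamma_\varepsilon$ be the first spine point on the path from $x$, and let $e_i$ be the initial direction. The last sum in (6) equals
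$$\sum_{\nu=0}^{\varepsilon-s-1}q_\nu\, g(x+\nu e_i)+F(s,\varepsilon),\qquad\text{where } F(s,\varepsilon)=\sum_{l=\varepsilon}^Lq_{l-s}\,g(\gamma_l).$$
For all states to the left of the spine in one row, the first term is a single correlation of length $O(w)$, with $g$ replaced by zero from the spine onwards. Columns are treated in the same way. These $O(w)$ correlations take $O(w^2\log2w)$ time. All values $F(s,\varepsilon)$ with $s\le\varepsilon$ are obtained by suffix summation in $O(w^2)$ time. □

## 5. Computational complexity

### 5.1. The static model with two legs

**Theorem 1.** *For two legs, all value functions of RMFP-s can be computed on $\mathcal X$ in $O(nC^2\log C)$ time. For $n=3f$, this is $O(fC^2\log C)$.*

*Proof.* Take $Q=[0,2C)^2\supseteq\mathcal X$. In each of the $n$ periods, extend $V_{t-1}$ from $\mathcal X$ to $Q^+$ by Lemma 2(i). Group sizes are at most $2C$, so one application of Lemma 7 evaluates (3). □

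The switching curves of the product arriving in a period can be read off in a further $O(C)$ time.

### 5.2. The dynamic model and bounded groups

Let groups have size at most $b$. Any product may arrive in any period. We first show how to advance a calm tile by many periods at once.

**Lemma 8.** *After a single preprocessing step of $O(\tau nb\log2n)$ time, the following holds. Let $h$ be a power of two, and let $Q$ be a tile of width $w=hb$ that is calm at time $s$. Then $V_{s+h}$ on $Q$ can be computed from $V_s$ on $Q^+$ in $O(w^2\log2w+w\log^22n)$ time.*

*Proof.* Let $z$ be the lower left corner of $Q$. Let $a_j$ be the smallest optimal action of product $j$ for $V_s$ at $z$.

Fix $\nu\in[1,h]$ and put $t=s+\nu$. By Lemma 5, $a_j$ is optimal for $V_{t-1}$ throughout $z+[0,2w-2-(\nu-1)b]^2$. If $x\in z+[0,2w-1-\nu b]^2$, this square contains $x,x+e_{a_j},\dots,x+(b-1)e_{a_j}$. Lemma 4 then gives
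$$T_j^dV_{t-1}(x)=d\,r_j^{a_j}+V_{t-1}(x+de_{a_j})\qquad(d\le b).\tag{7}$$
For these $x$, equation (3) becomes
$$V_t(x)=\rho_t+p_{0t}V_{t-1}(x)+\sum_{a=0}^2\sum_{d=1}^bP_{adt}V_{t-1}(x+de_a),\tag{8}$$
where
$$P_{adt}=\sum_{j:\,a_j=a}p_{jdt},\qquad \rho_t=\sum_{a,d}d\sum_{j:\,a_j=a}p_{jdt}\,r_j^a.$$

The right side of (8) uses only states in $z+[0,2w-1-(\nu-1)b]^2$, and its coefficients sum to one. Composing the $h$ equations gives, for $x\in Q$,
$$V_{s+h}(x)=\sum_{t=s+1}^{s+h}\rho_t+\sum_y\kappa_yV_s(x+y).$$
With $X_0=1$, the coefficients are given by
$$\sum_y\kappa_yX_1^{y_1}X_2^{y_2}=\prod_{t=s+1}^{s+h}\Big(p_{0t}+\sum_{a,d}P_{adt}X_a^d\Big).$$

Multiply the factors in a balanced binary tree. Level $l$ has $h/2^l$ polynomials of degree at most $2^lb$ and costs $O(h2^lb^2\log2w)$. The levels together cost $O(w^2\log2w)$, as does the final correlation.

It remains to find $P_{adt}$ and $\rho_t$ without scanning all products. Put $r_j^k=-\infty$ for $k\notin A_j$. A product with $a\in A_j$ has $a_j=a$ exactly when
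$$r_j^k-r_j^a\le D_{ak}V_s(z)$$
for both $k\ne a$, with strict inequality if $k<a$. Each required sum over $j$ is thus a weighted sum over the points of a fixed planar set that lie in a quadrant.

A range tree on $n$ weighted points is built in $O(n\log2n)$ time and returns such a sum in $O(\log^22n)$ time (de Berg *et al.*, 2008, Chapter 5). In the preprocessing step we build two trees for each $(a,d,t)$, with weights $p_{jdt}$ and $p_{jdt}r_j^a$. The tile needs $O(hb)=O(w)$ queries. □

**Lemma 9.** *Let $Q$ be a tile of width $b$ that is crossed by $\mu$ comparisons at time $s$. After the same preprocessing, $V_{s+1}$ on $Q$ can be computed from $V_s$ on $Q^+$ in $O((1+\mu)b^2\log2b+b\log^22n)$ time.*

*Proof.* Evaluate the right side of (8) on $Q$ for $t=s+1$, using the actions $a_j$ at the lower left corner. Equation (7) is valid on $Q$ for every product none of whose comparisons crosses $Q$.

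There are at most $\mu$ other products. They can be listed from the sorted thresholds, since the crossing comparisons lie between the extreme ranks at the corners of $Q^\circ$. For each such product, subtract its contribution to (8) by one correlation. Then add its true contribution by Lemma 7. □

Algorithm 1 advances calm tiles directly and refines the others. It handles all tiles of one time interval together, so that their overlapping neighbourhoods are computed only once.

**Algorithm 1:** $\mathrm{Advance}(s,h,\mathcal Q)$

*Input:* a set $\mathcal Q$ of tiles of width $w=hb$, and $V_s$ on $Q^+$ for each $Q\in\mathcal Q$.

*Output:* $V_{s+h}$ on each $Q\in\mathcal Q$.

1. For every tile that is calm at time $s$, record its signature and apply Lemma 8. Let $\mathcal A$ be the set of remaining tiles.
2. If $h=1$, then for each $Q\in\mathcal A$ record $\sigma_s(x)$ for all $x\in Q$ and apply Lemma 9.
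3. If $h>1$ and $\mathcal A\neq\emptyset$:
   - For each tile $z+[0,w)^2$ in $\mathcal A$, put the nine tiles of width $w/2$ in $z+[0,3w/2)^2$ into $\mathcal Q_1$. Put the four in $z+[0,w)^2$ into $\mathcal Q_2$.
   - Sort both sets and remove duplicates.
   - Call $\mathrm{Advance}(s,h/2,\mathcal Q_1)$ and then $\mathrm{Advance}(s+h/2,h/2,\mathcal Q_2)$.

**Theorem 2.** *Consider model (1)–(2) with two legs and groups of size at most $b$. The optimal expected revenue and the switching curves of all products in all periods can be computed in*
$$O\big(\tau nbC\log^2(nC)\big)$$
*time. For RMFP-d with $n=3f$, this is $O(\tau fC\log^2(fC))$.*

*Proof.* Write $\Lambda=\log(nC)$.

*Normalization.* We may assume $C\le\tau b+1$. Indeed, if $c_i>\tau b+1$, then Lemma 2(ii) shows that values and signatures do not depend on $x_i$ in the range $x_i\le c_i-\tau b-1$. It suffices to solve the translated problem with capacity $\tau b+1$ and extend its curves.

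Let $H$ be the least power of two such that $K=Hb>C$. Since $b\le2C$, we have $K\le2C$ and hence $H\le4\tau$. Append periods without demand until the horizon $\tau'$ is a multiple of $H$ greater than $\tau$. Then $\tau'=O(\tau)$ and $V_{\tau'}=V_\tau$.

For $s=0,H,\dots,\tau'-H$, extend $V_s$ from $\mathcal X$ to $[0,2K)^2$ by Lemma 2(i), and call $\mathrm{Advance}(s,H,\{[0,K)^2\})$.

*Correctness.* Steps 1 and 2 are correct by Lemmas 8 and 9. In Step 3, consider a tile $Q=z+[0,w)^2$ in $\mathcal A$. Each of its nine tiles $Q'\in\mathcal Q_1$ has $Q'^+\subseteq Q^+$, so the first call has its input. That call returns $V_{s+h/2}$ on $z+[0,3w/2)^2$. This square contains $Q'^+$ for each of the four tiles $Q'\subseteq Q$, so the second call has its input as well. Induction on $h$ proves correctness. The same inclusions show that all tiles stay within $[0,2K)^2$.

*Running time.* By Lemma 6, a call with width $w$ has at most $24nK/w$ pairs consisting of a tile and a comparison that crosses it. In particular, $|\mathcal A|\le24nK/w$. Applying this bound to the parent call shows that every call of width $w$ receives $O(nK/w)$ tiles. The constant does not depend on the depth of the recursion.

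Excluding its recursive calls, a call therefore costs
$$O\Big(\frac{nK}{w}\,(w^2\Lambda+w\Lambda^2)\Big)=O\big(nK(hb\Lambda+\Lambda^2)\big).$$
This includes the corner tests and the sorting. By the bound on crossing pairs, it also includes Step 2.

For each of the $O(\log C)$ values of $h$, there are at most $\tau'/h$ calls. Their total cost is
$$O\Big(\sum_h\frac{\tau}{h}\,nK(hb\Lambda+\Lambda^2)\Big)=O(\tau nbC\Lambda^2).$$
Values are kept in a constant number of arrays of size $(2K)^2$ per recursion depth, which successive calls reuse. Allocating them costs $O(K^2\log C)=O(\tau bC\log C)$. The extensions by Lemma 2(i) cost $O(K^2\tau'/H)=O(\tau bC)$. The preprocessing is also within the bound.

*Switching curves.* Let $0\le t\le\tau$ and $x\in\mathcal X$. Follow the calls whose interval $[s,s+h)$ contains $t$, starting at the top. If the tile containing $x$ is refined, then its subtile containing $x$ belongs to both $\mathcal Q_1$ and $\mathcal Q_2$. We therefore reach either a calm tile containing $x$ or an explicit record from Step 2.

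In the first case, Lemma 5 shows that the recorded signature equals $\sigma_t(x)$, because $2w-2-(h-1)b\ge w-1$. One binary search among the tiles at each depth thus finds $\sigma_t(x)$ in $O(\log^2C)$ time. Tracing the $O(\tau n)$ curves takes $O(\tau nC)$ such lookups. □

When both capacities are of order $C$, the tables in Theorem 1 have $\Theta(nC^2)$ entries and the curves of RMFP-d have $\Theta(\tau nC)$ entries. Both bounds are then optimal up to logarithmic factors among algorithms that write these outputs explicitly.

For one leg, the method runs in time nearly linear in the number $\tau nb$ of arrival probabilities.

**Corollary 1.** *For model (1)–(2) with one leg and groups of size at most $b$, the optimal expected revenue and all optimal booking limits can be computed in $O(\tau nb\log^3(nC))$ time.*

*Proof.* A concave function of $x_1$ is multimodular as a function of $(x_1,x_2)$, so Lemmas 3 and 4 apply. Run Algorithm 1 with intervals as tiles. Each comparison now crosses at most two tiles of a given width, so each call receives $O(n)$ tiles.

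Every level of the product tree in Lemma 8 costs $O(w\log2w)$, so a calm tile costs $O(w\Lambda^2)$. Each correction in Lemma 9 costs $O(b\log2b)$ by (6). A call therefore costs $O(nhb\Lambda^2)$, and all calls together cost $O(\tau nb\Lambda^3)$. The arrays now have length $2K$, so allocation and extension cost $O(\tau b\Lambda)$.

Finally, each of the $O(\tau n)$ booking limits is found by binary search with $O(\log C)$ signature lookups. □

### 5.3. The static model with any fixed number of legs

With three legs, the omnibus model can lose submodularity.

**Example 1.** Let $c=(1,1,1)$. In period 1, one request with revenue 4 arrives. Its resource set is $\{1,3\}$ or $\{2,3\}$, each with probability $1/2$. In period 2, a request for leg 3 with revenue 2 arrives surely. Then $V_2(0)=6$ and $V_2(e_1)=V_2(e_2)=V_2(e_1+e_2)=4$. Hence $V_2$ is not submodular.

We therefore give a method that uses no property of the value function. Fix $m$, allow arbitrary real terminal values on $\mathcal X$, and impose $x+u\in\mathcal X$ in (1). By Lemma 2(i), zero terminal values give the original model on $\mathcal X$. Constants may now depend on $m$.

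The first ingredient is a standard square-root decomposition.

**Lemma 10.** *Let $1\le\lambda\le C$. Given numbers $\alpha_1,\dots,\alpha_\lambda$, numbers $\omega(y)$ and intervals $L(y)\subseteq[1,\lambda]$ for $y\in[0,C]$, the sums*
$$\sum_{y:\ y-x\in L(y)}\alpha_{y-x}\,\omega(y),\qquad x\in[0,C],$$
*can be computed in $O(C\sqrt{\lambda\log C})$ time.*

*Proof.* By taking a difference, we may assume $L(y)=[1,\theta(y)]$. Round each $\theta(y)$ down to a multiple of $B=\lceil\sqrt{\lambda\log C}\rceil$. The points with a common nonzero rounded value contribute one correlation, and there are at most $\lambda/B$ such values. For each $y$, add the fewer than $B$ omitted terms directly. The cost is $O((\lambda/B)C\log C+BC)$. □

**Theorem 3.** *For every fixed $m$ and arbitrary terminal values on $\mathcal X$, all value functions of the static model can be computed in $O(nC^{m+1/2}\sqrt{\log C})$ time.*

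*Proof.* Consider one period, with product $j$, continuation value $W$ and demand probabilities $p_d$. Here $p_d=0$ for $d>mC$. Coordinates outside $\mathcal I_j$ never change and can be fixed in all possible ways. It therefore suffices to treat $\mathcal I_j=\{1,\dots,m\}$.

Put $U(y)=W(y)+r_j^\top y$ and
$$S(x,d)=\{y\in\mathcal X:\ y\ge x,\ \|y-x\|\le d\}.$$
Order $\mathcal X$ by the value of $U$, breaking ties lexicographically. For $x\in\mathcal X$, let $\beta(x,d)$ be the greatest element of $S(x,d)$. The maximum in (1) equals $U(\beta(x,d))-r_j^\top x$. We must therefore compute $\sum_{d\ge1}p_dU(\beta(x,d))$ for all $x\in\mathcal X$.

*Covering by smaller simplices.* Fix an integer $R\ge0$ and put $\lambda=\lfloor R/m\rfloor+1$. For $1\le\ell\le\lambda$, we claim that
$$S(x,R+\ell)=\bigcup_{a=0}^mS(x+\ell e_a,R).\tag{9}$$
The inclusion $\supseteq$ is immediate. For $y^*\in S(x,R+\ell)$, define
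$$u_i=y_i^*-x_i\quad(i\ge1),\qquad u_0=R+\ell-\|y^*-x\|.\tag{10}$$
These $m+1$ nonnegative integers sum to $R+\ell$. Moreover, $y^*\in S(x+\ell e_a,R)$ exactly when $u_a\ge\ell$. If all $u_a$ were at most $\ell-1$, we would have $R+1\le m(\ell-1)\le R$. This proves (9).

Given the table $\beta(\cdot,R)$, equation (9) yields any $\beta(x,R+\ell)$ in constant time.

*Summing over $R<d\le R+\lambda$.* Assign the pair $(x,\ell)$ to the smallest $a$ with $\beta(x,R+\ell)\in S(x+\ell e_a,R)$. Now fix $a$ and $y\in\mathcal X$, and let $y^*=\beta(y,R)$. The pair $(y-\ell e_a,\ell)$ is assigned to $a$ exactly when the following three conditions hold:

1. $y-\ell e_a\in\mathcal X$.
2. $\beta(y-\ell e_a,R+\ell)=y^*$.
3. The numbers (10), taken at $x=y-\ell e_a$, satisfy $u_k<\ell$ for all $k<a$.

The sets $S(y-\ell e_a,R+\ell)$ contain $S(y,R)$ and increase with $\ell$. Conditions 1 and 2 therefore hold on an initial segment of $[1,\lambda]$, which binary search finds in $O(\log C)$ time. For $k\ne a$, the number $u_k$ does not depend on $\ell$, so Condition 3 is a lower bound on $\ell$. Thus the three conditions define an interval $L_a(y)$.

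The pairs assigned to $a$ contribute
$$\sum_{\substack{\ell:\ x+\ell e_a\in\mathcal X\\ \ell\in L_a(x+\ell e_a)}}p_{R+\ell}\;U\big(\beta(x+\ell e_a,R)\big)$$
at state $x$. For $a=0$, prefix sums of the $p_d$ give this in constant time per state. For $a\ge1$, apply Lemma 10 on each of the $O(C^{m-1})$ lines parallel to $e_a$. The range $R<d\le R+\lambda$ thus costs $O(C^m(\log C+\sqrt{\lambda\log C}))$.

*Summing over all ranges.* Start with $R=0$ and $\beta(x,0)=x$. After each range, compute $\beta(\cdot,R+\lambda)$ by (9) and replace $R$ by $R+\lambda$. Stop when $R\ge mC$.

Since $R+\lambda>(1+1/m)R$, there are $O(\log C)$ ranges, and their values of $\sqrt\lambda$ sum to $O(\sqrt C)$. Each of the $n$ periods therefore costs $O(C^{m+1/2}\sqrt{\log C})$. □

## 6. Conclusions

Both complexity bounds of Sayah and Irnich (2013) can be lowered by a factor of $C$, up to logarithms. If $\tau=O(C)$, an optimal two-leg policy is found in $O(fC^2\log^2(fC))$ time in both the static and the dynamic model. Apart from the logarithms, this is the textbook cost of a single leg (Talluri and van Ryzin, 2004). In the static model, a saving of almost $\sqrt C$ remains for any fixed number of legs and arbitrary terminal values.

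Our bounds count exact arithmetic operations. We have not analyzed floating-point error or measured running times. We also leave open whether the dynamic model admits a similar saving for three or more legs.

## Appendix A. Proofs

*Proof of Lemma 3.* We verify (4) for $T_jW$. Let $a$ be optimal for $W$ at $x+2e_i$, and let $a'$ be optimal at $x+e_k+e_l$. Since (4) is symmetric in $k$ and $l$, we may assume $a\in\{i,l\}$. Applying (5) at $x+e_i$ and then at $x+e_l$ gives
$$D_{ik}W(x+e_i+e_a)\le D_{ik}W(x+e_i+e_l)\le D_{ik}W(x+e_{a'}+e_l).$$
The inequality between the outer terms reads
$$W(x+2e_i+e_a)+W(x+e_k+e_l+e_{a'})\le W(x+e_i+e_k+e_a)+W(x+e_i+e_l+e_{a'}).$$
Add $r_j^a+r_j^{a'}$ to both sides. The left side becomes $T_jW(x+2e_i)+T_jW(x+e_k+e_l)$. The right side is then at most $T_jW(x+e_i+e_k)+T_jW(x+e_i+e_l)$. So $T_jW$ is multimodular.

The function $V_0$ is separable and concave, hence multimodular. Nonnegative combinations preserve (4), so (3) gives the claim for every $V_t$. □

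*Proof of Lemma 4.* Adding the linear function $\sum_{i\in\mathcal I_j}r_j^ix_i$ to $W$ preserves (4) and reduces the claim to zero revenues. Write $T=T_j$.

By Lemma 3 and induction, it suffices to show that $a$ is also optimal for $TW$ at $x$. This means that
$$W(x+e_k+e_l)\le TW(x+e_a)\qquad\text{for all }k,l\in A_j.$$
If $a\in\{k,l\}$, this is immediate. If $0\in\{k,l\}$, the left side is at most $W(x+e_a)\le TW(x+e_a)$.

Otherwise $k,l\notin\{0,a\}$, so $k=l$ or $a=0$. In either case, (5) gives $D_{ak}W(x+e_l)\ge D_{ak}W(x)\ge0$. Therefore
$$W(x+e_k+e_l)\le W(x+e_a+e_l)\le TW(x+e_a).\qquad\square$$
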